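# EQUILIBRIUM PROBLEMS BEYOND SUPERREFLEXIVE SPACES: THE EXACT HÖLDER DEPENDENCE OF SOLUTIONS ON CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible stability of equilibrium problems under Hausdorff perturbations of convex constraints in the unit ball of a non-superreflexive Banach space. For every bifunction whose equilibrium problem is solvable on polytopes, and every small $\delta$, some perturbation of size $\delta$ moves a solution by at least $c\delta^{1/3}$. No monotonicity, convexity or continuity is assumed. The order $\delta^{1/3}$ is attained: on a nonreflexive space we construct an everywhere defined set-valued operator of quadratic growth that is uniformly monotone of the critical order three. Minimization problems on non-superreflexive spaces have no uniform modulus of stability at all. We deduce estimates for approximate solutions of parametric quasi-equilibrium problems, of optimal order in the Lipschitz constant of the constraint map.

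**Keywords.** Equilibrium problems; Quasi-variational inequalities; Hölder stability; Uniformly monotone operators; Superreflexivity.

## 1. INTRODUCTION

Let $X$ be a real Banach space with closed unit ball $\mathbb B$, and let $f:\mathbb B\times\mathbb B\to\mathbb R$. For a nonempty convex set $P\subset\mathbb B$, the equilibrium problem [2] asks for $\bar x\in P$ such that
$$\mathrm{EP}(f,P)\qquad f(\bar x,y)\ge0,\quad\forall y\in P.$$
We write $S(f,P)$ for its solution set. Given $K:\mathbb B\rightrightarrows\mathbb B$, the quasi-equilibrium problem $\mathrm{QEP}(f,K)$ asks for a fixed point of the selection map $u\mapsto S(f,K(u))$.

Call $f$ *solvable* if $S(f,P)\neq\emptyset$ for every polytope $P\subset\mathbb B$. With $h$ denoting the Hausdorff distance, put
$$\omega_f(\delta)=\sup\{\|x-y\|:\ x\in S(f,P),\ y\in S(f,Q),\ P,Q\subset\mathbb B\text{ polytopes},\ h(P,Q)\le\delta\}.$$

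Sensitivity analysis with respect to constraints rests on bounds of this kind. Yen [3] obtained Lipschitz estimates for special polyhedral perturbations in Euclidean spaces. For general convex sets, the Hilbert projection has Hölder exponent $1/2$ [5]. Ait Mansour and Riahi [4] replaced projections by strong monotonicity, which gives estimates in arbitrary normed spaces. Ait Mansour, Bahraoui and El Bekkali [1] carried this method over to approximate quasi-equilibria. Their arguments use no geometry of the space, so one may ask how much stability a space without good geometry can support.

The classical examples suggest that it supports none. Every superreflexive space carries a minimization problem with Hölder stable solutions, by Pisier's renorming theorem [6]. Conversely, a convex function with a uniformly monotone subdifferential is uniformly convex [8], and Borwein, Guirao, Hájek and Vanderwerff [7] showed that a continuous uniformly convex function forces superreflexivity. A strongly monotone bounded linear operator even gives an equivalent Hilbert norm. For uniformly monotone operators in Hilbert spaces, see [9].

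We show that the answer is a Hölder estimate with exponent exactly $1/3$.

- If $X$ is not superreflexive, then **every** solvable bifunction satisfies $\liminf_{\delta\downarrow0}\delta^{-1/3}\omega_f(\delta)>0$ (Theorem 4.1).
- There are a nonreflexive space $X$ and an everywhere defined $T:X\rightrightarrows X^*$ such that
$$\|x^*\|\le C\|x\|^2,\qquad \langle x^*-y^*,x-y\rangle\ge\|x-y\|^3\qquad(x^*\in T(x),\ y^*\in T(y)),\tag{1.1}$$
and whose variational inequality has modulus $O(\delta^{1/3})$ (Theorem 6.1).

The two orders agree, without a logarithmic loss. The space is a version of an interpolation space of Pisier and Xu [10], but we use none of their results. The operator combines ideas from hysteresis [16], the Crandall–Tartar argument [17] and balanced search trees [18].

Section 2 fixes notation. Section 3 studies the selection map of an arbitrary bifunction, and Section 4 proves the lower bound. Sections 5 and 6 construct the operator. Section 7 treats parametric quasi-equilibrium problems.

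## 2. PRELIMINARIES

A polytope is the convex hull of a nonempty finite set. We write $\mathbb B_Y=\mathbb B\cap Y$ for a subspace $Y$, and $\mathbb D=\{2^k:k\in\mathbb Z\}$. The letters $c,C$ denote positive constants that may change from line to line. For $T:X\rightrightarrows X^*$, put $f_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle$.

A Banach space is superreflexive if every Banach space finitely representable in it is reflexive. We use James's theorem [11], [12, Chapter 11]: if $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in\frac12\mathbb B$ and functionals $x_1^*,\dots,x_N^*$ of norm at most one with
$$\langle x_i^*,x_j\rangle=\tfrac14\quad(i\le j),\qquad \langle x_i^*,x_j\rangle=0\quad(i>j).\tag{2.1}$$

The next lemma is standard. Its last step is the argument of [4].

**Lemma 2.1.** *Let $E$ be dense in an open set $\Omega\supset\mathbb B$. Let $\kappa,\psi$ be continuous and nondecreasing, with $\psi(t)>0$ for $t>0$. Suppose that $T_0:E\to X^*$ satisfies*
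$$\|T_0x\|\le\kappa(\|x\|),\qquad\langle T_0x-T_0y,x-y\rangle\ge\psi(\|x-y\|).$$
*Then some $T:\Omega\rightrightarrows X^*$ with nonempty, convex, weak\*-compact values satisfies the same inequalities and has the following property. For every nonempty weakly compact convex $P\subset\mathbb B$, the problem $\mathrm{EP}(f_T,P)$ has a unique solution $S(P)$, and*
$$\psi(\|S(P)-S(Q)\|)\le2\kappa(1)\,h(P,Q).$$

*Proof.* Let $T(x)$ be the intersection over $\eta>0$ of the weak\*-closed convex hulls of $T_0(E\cap(x+\eta\mathbb B))$. Both inequalities pass to $T$, and its graph is norm-to-weak\* closed.

For $y\in P$, the set $\{x\in P:\langle y^*,y-x\rangle\ge0\ \forall y^*\in T(y)\}$ is weakly compact. By monotonicity these sets have the KKM property, so they have a common point $x$. Applying this at $x+t(y-x)$ and letting $t\downarrow0$ gives $f_T(x,y)\ge0$.

If $x\in S(f_T,P)$ and $y\in S(f_T,Q)$, then $f_T(x,y)$ and $f_T(y,x)$ are both at least $-\kappa(1)h(P,Q)$. Their sum is at most $-\psi(\|x-y\|)$. This gives the estimate and uniqueness. $\square$

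## 3. THE SELECTION MAP OF AN ARBITRARY BIFUNCTION

In this section $f$ is solvable, $\omega=\omega_f$, and $\omega(\delta)\to0$ as $\delta\downarrow0$. Each polytope $P\subset\mathbb B$ then has a unique solution $S(P)$. The map $S$ is continuous, and
$$S(P)\in Q\subset P\ \Longrightarrow\ S(Q)=S(P).\tag{3.1}$$
This is Nash's independence of irrelevant alternatives [13]. It already forces $S$ to behave like the solution map of a variational inequality.

**Lemma 3.1.** *Let $Y\neq\{0\}$ be a finite-dimensional subspace. For each $x\in\frac12\mathbb B_Y$ there is $u_x\in Y^*$ of norm one such that*
$$y\in\tfrac34\mathbb B_Y,\quad\langle u_x,y-x\rangle\ge0\ \Longrightarrow\ S([x,y])=x.\tag{3.2}$$
*For $x,y\in\frac12\mathbb B_Y$ and $0<\delta\le\frac14$,*
$$\min\{\langle u_x,y-x\rangle,\langle u_y,x-y\rangle\}\ge-\delta\ \Longrightarrow\ \|x-y\|\le\omega(\delta).\tag{3.3}$$

*Proof.* Take a polytope $D$ with $\frac34\mathbb B_Y\subset D\subset\mathbb B_Y$, and let $x_0=S(D)$. If $x=x_0$, any functional works. Otherwise fix an inner product on $Y$. For Euclidean unit vectors $u$, put
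$$D_u=\{y\in D:(u,y-x)\ge0\},\qquad v(u)=S(D_u)-x.$$
The map $v$ is continuous because $x$ is interior to $D$. By (3.1), it suffices to find a zero of $v$.

Suppose there is none. Since $(u,v(u))\ge0$, the map $v/|v|$ is homotopic to the identity of the sphere, and hence is onto. Thus for some $y=S(D_u)$ the point $x$ lies strictly between $y$ and $x_0$. By (3.1), $S([y,x])=y$ and $S([y,x_0])=x_0$. By continuity, $S([y,z])=x$ for some $z\in[x,x_0]$. Then (3.1) gives $S([y,x])=x$, a contradiction.

For (3.3), choose unit vectors $e_x,e_y$ norming $u_x,u_y$. By (3.2), the segments $[x,y+\delta e_x]$ and $[x+\delta e_y,y]$ have solutions $x$ and $y$. Their Hausdorff distance is at most $\delta$. $\square$

**Lemma 3.2.** *Let $d\ge4$. If $2^d$ vectors $z_\alpha\in\mathbb B$ satisfy $\|\sum t_\alpha z_\alpha\|\ge\gamma\sum|t_\alpha|$ for all scalars, where $\gamma>0$, then $\omega(8/d)\ge\gamma$.*

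*Proof.* Index the vectors by $\alpha\in\{-1,1\}^d$. The linear map $U:z_\alpha\mapsto\alpha\in\ell_\infty^d$ has norm at most $1/\gamma$. Put
$$P_\alpha=\{z\in\operatorname{co}\{z_\beta\}:\alpha\cdot Uz\ge d/2\}.$$
If $\alpha,\alpha'$ differ in one coordinate and $z\in P_\alpha$, then $(1-\frac4d)z+\frac4dz_{\alpha'}\in P_{\alpha'}$. Hence $h(P_\alpha,P_{\alpha'})\le8/d$.

For some $i$, the average over $\alpha$ of $\alpha_i(US(P_\alpha))_i$ is at least $1/2$. So some pair $\alpha,\alpha'$ differing only in coordinate $i$ satisfies $\|US(P_\alpha)-US(P_{\alpha'})\|_\infty\ge1$. $\square$

**Proposition 3.1.** *If $\dim X\ge2$, then $\liminf_{\delta\downarrow0}\delta^{-1/2}\omega(\delta)>0$.*

*Proof.* Work in a plane $Y$ with an auxiliary Euclidean structure. Let $D\subset\frac12\mathbb B_Y$ be a polygon with interior, and let $x_0=S(D)$. If $x\in D$ and $\langle u_x,x-x_0\rangle\le\delta\le\frac14$, comparison of $[x,x_0]$ with $[x,x_0+\delta e_x]$ gives $\|x-x_0\|\le\omega(\delta)$. Hence, on a sufficiently small disc in $D$ away from $x_0$, all $u_x$ lie in one open half-plane. Let $\vartheta(x)\in(-\pi/2,\pi/2)$ be their angles.

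Start at the centre of the disc and take steps of Euclidean length $\varepsilon$, the step from $x$ having angle $\vartheta(x)+\pi/2$. If $\omega(\delta)<c\varepsilon$, then (3.3) gives $\langle u_y,y-x\rangle>\delta$ for consecutive points $x,y$. Thus $\vartheta$ increases by at least $c\delta/\varepsilon$ at each step. At least $c/\varepsilon$ steps stay in the disc, so $\delta\le C\varepsilon^2$. Taking $\varepsilon$ to be a small multiple of $\sqrt\delta$ proves the claim. $\square$

**Remark 3.1.** Conditions $(H_1)$ and $(H_2)$ of [1, Section 6] give $\omega_f(\delta)=O(\delta)$. They are therefore incompatible with solvability on all polytopes of a convex set of dimension at least two.

**Proposition 3.2.** *If $f(x,y)=\varphi(y)-\varphi(x)$ for some function $\varphi$, then $X$ is superreflexive.*

*Proof.* Put $\varepsilon=1/64$, and fix $\delta>0$ with $\omega(\delta)+\delta<\varepsilon/2$. We claim that, for $x,y,y'\in\frac14\mathbb B_Y$,
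$$\|y-y'\|\ge2\varepsilon,\quad\|x-\tfrac12(y+y')\|\le\delta\ \Longrightarrow\ \varphi(x)\le\max\{\varphi(y),\varphi(y')\}.$$
We may assume $\langle u_x,y-x\rangle\ge-\delta$. The point $z=\frac12(x+y+\delta e_x)$ satisfies $\langle u_x,z-x\rangle\ge0$ and $\|z-x\|>\omega(\delta)$. By (3.3), $\langle u_z,z-x\rangle>\delta$. Since $y-z=z-x-\delta e_x$, we get $\langle u_z,y-z\rangle>0$. Now (3.2) gives $\varphi(x)\le\varphi(z)\le\varphi(y)$.

Suppose $X$ is not superreflexive. Take $k\ge1/\delta$ and $N=2^k$ in (2.1). The averages of $x_j/8$ over dyadic blocks form a binary tree of depth $k$ in $\frac1{16}\mathbb B$. Each parent is the midpoint of two children at distance at least $2\varepsilon$ from each other.

Let $y$ be a leaf maximizing $\varphi$. By (3.2) and uniqueness, $\varphi(y+e_y/16)>\varphi(y)$. Write $y+e_y/16$ as the root plus $v$, so that $\|v\|\le3/16$. Translate the nodes of depth $i$ by $(1-i/k)v$. The claim, applied down this tree, gives $\varphi(y+e_y/16)\le\varphi(y)$, a contradiction. $\square$

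## 4. THE LOWER BOUND FOR ALL BIFUNCTIONS

**Theorem 4.1.** *If $X$ is not superreflexive and $f:\mathbb B\times\mathbb B\to\mathbb R$ is solvable, then*
$$\liminf_{\delta\downarrow0}\delta^{-1/3}\omega_f(\delta)>0.$$

*Proof.* We may assume that $\omega=\omega_f$ tends to $0$ at $0$, so Section 3 applies. The first two steps use Ramsey's theorem as in [14] and an independence argument as in [15].

*Step 1: homogeneous families.* Fix $n$, take (2.1) with $N$ large, and let $Y$ be the span of the $x_i$. For an $n$-element set $A$ of indices, put
$$x_A=\frac1n\sum_{i\in A}x_i,\qquad u_A=u_{x_A},\qquad p_A(i)=\#\{a\in A:a<i\}+\#\{a\in A:a\le i\}.$$
Colour the sets $A\cup\{i\}$, of size $n$ or $n+1$, by the approximate values of the corresponding numbers $\langle u_A,x_i\rangle$. Ramsey's theorem gives a set $H$ of $(n+1)^2$ indices and $\psi_n:\{0,\dots,2n\}\to[-1,1]$ such that
$$|\langle u_A,x_i\rangle-\psi_n(p_A(i))|\le1/n\qquad(A\subset H,\ i\in H).$$

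*Step 2: a limit profile.* Suppose $k_1<l_1<\dots<k_m<l_m$ and $|\psi_n(k_j)-\psi_n(l_j)|\ge\eta\ge4/n$. Choose $i_1<\dots<i_m$ in $H$, with at least $n$ elements of $H$ before, between and after them. Every strictly increasing list of positions $p_A(i_j)$ is then realized by some $A\subset H$.

Given scalars $t_j$, choose $A,A'$ with $\{p_A(i_j),p_{A'}(i_j)\}=\{k_j,l_j\}$, arranged according to the signs of the $t_j$. Testing against $u_A-u_{A'}$ gives
$$\Big\|\sum t_jx_{i_j}\Big\|\ge\frac\eta4\sum|t_j|.$$
By Lemma 3.2, $m$ is bounded in terms of $\eta$, independently of $n$.

For each $\eta=1/k$, cut $\{0,\dots,2n\}$ greedily into consecutive blocks on which $\psi_n$ oscillates by less than $\eta$. The number of blocks is bounded in $n$. Pass to a subsequence along which the cut points divided by $2n$ converge for every $k$, and $\psi_n(\lfloor2nt\rfloor)$ converges for every rational $t\in[0,1]$. Let $G$ be $(0,1)$ with the countably many limits of cut points removed. We obtain a continuous $\Psi:G\to[-1,1]$ such that
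$$k_n/2n\to t\in G\ \Longrightarrow\ \psi_n(k_n)\to\Psi(t).$$

*Step 3: a test inequality.* For an increasing homeomorphism $g$ of $[0,1]$, put $I(g)=\int_0^1(\Psi\circ g-\Psi)$. Choose disjoint sets $A=\{a_k\}$ and $A'=\{a_k'\}$ in $H$, interlaced like the numbers $k/n$ and $g(k/n)$, with ties broken arbitrarily. Then
$$p_A(a_k)=2k-1,\qquad p_A(a_k')=2ng(k/n)+O(1),\qquad p_{A'}(a_k)=2ng^{-1}(k/n)+O(1).$$
By dominated convergence, $\langle u_A,x_{A'}-x_A\rangle\to I(g)$ and $\langle u_{A'},x_A-x_{A'}\rangle\to I(g^{-1})$. By (2.1), $\|x_A-x_{A'}\|\ge\frac14\|g-\mathrm{id}\|_\infty-o(1)$. Thus (3.3) gives $\|g-\mathrm{id}\|_\infty\le4\omega(\delta)$ whenever $I(g),I(g^{-1})>-\delta$ and $0<\delta\le\frac14$.

For $a<b$ in $G$, put
$$I_+(a,b)=\int_a^b(\Psi(b)-\Psi),\qquad I_-(a,b)=\int_a^b(\Psi(a)-\Psi).$$
Suppose $g$ is the identity on $[a,b]$. Replace it there by $a+(b-a)\big(\frac{t-a}{b-a}\big)^{1/k}$ and let $k\to\infty$. This yields
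$$I_+(a,b)+I(g)>-\delta,\quad I_-(a,b)+I(g^{-1})>-\delta\ \Longrightarrow\ b-a\le4\omega(\delta).\tag{4.1}$$
In particular, $I_+(a,b)$ and $I_-(a,b)$ are never both nonnegative.

*Step 4: the profile has no valley.* Suppose $a<t<b$ lie in $G$ and $\Psi(t)<\gamma<\min\{\Psi(a),\Psi(b)\}$. Let $(a',b')$ be the largest open interval around $t$ on whose intersection with $G$ we have $\Psi<\gamma$. There are $a''\le a'$ and $b''\ge b'$ in $G$, arbitrarily close to $a'$ and $b'$, at which $\Psi\ge\gamma$. For such points close enough,
$$I_\pm(a'',b'')\ge\int_{a''}^{b''}(\gamma-\Psi)>0,$$
which is impossible. So $\Psi$ is quasiconcave on $G$, and is therefore monotone on one half of $(0,1)$. It is constant on no interval, since that would give $I_\pm=0$.

*Step 5: conclusion.* Take disjoint open intervals $J,J'$ in that half. Choose $\xi\in C_c^\infty(J)$ with $\int\Psi\xi'=-1$, and let $g_\tau$ be its flow. For $|\tau|\le1$,
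$$I(g_\tau)=\int\Psi\,(g_{-\tau}'-1)=\tau+O(\tau^2).$$
For $[a,a+\varepsilon]\subset J'$, write $I_\pm(a,a+\varepsilon)=m(a)\pm d(a)$, where
$$m(a)=\frac\varepsilon2\big(\Psi(a)+\Psi(a+\varepsilon)\big)-\int_a^{a+\varepsilon}\Psi,\qquad d(a)=\frac\varepsilon2\big(\Psi(a+\varepsilon)-\Psi(a)\big).$$
With $g=g_{-d(a)}$, both sums in (4.1) are at least $m(a)-Cd(a)^2$.

Fix a smooth probability density $\rho$ with compact support in $J'$. Monotonicity of $\Psi$ gives $\int d^2\rho=O(\varepsilon^3)$. The trapezoidal rule gives
$$\int m\rho=\int\Psi(t)\Big[\frac\varepsilon2\big(\rho(t)+\rho(t-\varepsilon)\big)-\int_{t-\varepsilon}^t\rho\Big]dt=O(\varepsilon^3).$$
So for some $a$ with $a,a+\varepsilon\in G$, both sums exceed $-C\varepsilon^3$. Hence $\varepsilon\le4\omega(C\varepsilon^3)$ for all small $\varepsilon$. $\square$

**Remark 4.1.** Monotone operators are locally bounded in the interior of their domains [20]. So Lemma 2.1 and Theorem 4.1 apply after translation and scaling. On a non-superreflexive space, a continuous nondecreasing modulus of monotonicity on an open set must satisfy $\psi(t)=O(t^3)$ as $t\downarrow0$.

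## 5. THREE MONOTONE OPERATORS

Let $E_N$ be the space of continuous functions on $[0,N]$ that are affine between consecutive integers and vanish at $0$ and $N$. We call their argument *time*. Using the truncated variation [19], put
$$V_r(x)=\sup_{0\le t_0<\dots<t_m\le N}\sum_i\big(|x(t_i)-x(t_{i-1})|-r\big)_+,\qquad\|x\|^3=\int_0^\infty rV_r(x)\,dr.$$
The last expression is convex, even and homogeneous of degree three, and it is at least $\|x\|_\infty^3/6$. Thus $\|\cdot\|$ is a norm. Since $V_r$ decreases in $r$,
$$\sum_{r\in\mathbb D}r^2V_{\gamma r}(x)\le3\gamma^{-2}\|x\|^3\qquad(\gamma>0).\tag{5.1}$$
All constants in Sections 5 and 6 are absolute. In particular, they do not depend on $N$.

We extend functions $N$-periodically and use the following terms.

- An element $x\in E_N$ is *generic* if $x(0),\dots,x(N-1)$ are distinct.
- An *excursion* is a compact interval at whose ends $x$ takes the same value, which it does not take inside. Its *height* is the oscillation of $x$ on it. Its *apex* is the time of largest deviation from the end value. For generic $x$ the apex is a unique integer.
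- A time $t$ is an *up-time* if $\dot x(t)>0$, and a *down-time* if $\dot x(t)<0$. Let $t^-$ be the last earlier time with $x(t^-)=x(t)$. The excursion $[t^-,t]$ has height $A(t)$ and apex $\beta(t)$.
- A *drop of size $d$* is a pair $u<u'$ with $x(u)-x(u')=d$. Rises are defined symmetrically.

Fix a generic $x_0\in E_N$ and any $w\in E_N$, and put $x_s=x_0+sw$. For a monotone $T:E_N\to E_N^*$, write
$$\mathcal D(T)=\frac d{ds}\langle Tx_s,w\rangle.$$
Every estimate of $\mathcal D(T)$ below holds for almost every $s$ and refers to $x=x_s$, which is generic for all but finitely many $s$.

**Lemma 5.1.** *Let $J=[0,N]$ or $[-N,N]$. Suppose that each $x\in E_N$ is assigned Lipschitz functions $p_r[x]$ on $J$, for $r\in\mathbb D$, which vanish at the left end and satisfy*
$$\|p_r[x]-x\|_\infty\le Cr,\qquad\operatorname{Var}p_r[x]\le CV_{r/8}(x).$$
*Then $\langle Tx,z\rangle=\sum_{r\in\mathbb D}r\int_Jz\,dp_r[x]$ defines an operator with $\|Tx\|\le C\|x\|^2$.*

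*Proof.* Put $q_r=p_r-p_{2r}$. Then $\|q_r\|_\infty\le Cr$, and (5.1) gives $\sum r^2\operatorname{Var}q_r[x]\le C\|x\|^3$. Since $p_r=0$ for large $r$,
$$\langle Tx,z\rangle=2\sum_{r,\rho\in\mathbb D}r\int_Jq_\rho[z]\,dq_r[x].$$
For $\rho\le r$, bound a term by $Cr\rho\operatorname{Var}q_r[x]$. For $\rho>r$, integrate by parts and bound it by $Cr^2\operatorname{Var}q_\rho[z]$. The sum is at most $C(\|x\|^3+\|z\|^3)$. Take $\|z\|=\|x\|$. $\square$

### 5.1. Comparing two times on one ascent

We use a play operator [16] whose thresholds depend on an internal variable of Armstrong–Frederick type [21]. A state $(\pi,\zeta)\in\mathbb R\times(-1,1)$ has thresholds
$$\Theta^\sigma=\pi+\sigma\big(1-\tfrac14(\zeta-\sigma)^2\big),\quad\sigma=\pm1,\qquad 1<\Theta^+-\Theta^-\le\tfrac32.$$
The state starts from $(0,0)$ at time $-N$. It rests unless $x=\Theta^\sigma$ and $\sigma\dot x>0$, in which case it moves according to
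$$\dot\zeta=(1-\sigma\zeta)\dot\pi,\qquad\dot x=\big(1+\tfrac12(1-\sigma\zeta)^2\big)\dot\pi.\tag{5.2}$$
This motion preserves $x=\Theta^\sigma$, moves both thresholds in the direction $\sigma$, and satisfies $|\dot x|/3\le|\dot\pi|\le|\dot x|$. Consequently
$$\Theta^-\le x\le\Theta^+,\qquad|x-\pi|\le1,\qquad\dot\zeta=\dot\pi-\zeta|\dot\pi|.$$
On each unit time interval the state follows a smooth flow for the parameter length $(x(t)-\Theta^+)_+$ or $(\Theta^--x(t))_+$, with the thresholds taken at the start of that interval. It is therefore a locally Lipschitz function of $x\in E_N$.

For $r>0$, put $\pi_r[x]=r\pi[x/r]$ and $\zeta_r[x]=\zeta[x/r]$. By Fubini's theorem, for almost every $s$ the derivatives $e_r(t)=r\,\partial_s\zeta_r[x_s](t)$, $r\in\mathbb D$, exist for almost every $t$.

Group the motion into maximal phases with the same $\sigma$. Between the end of one phase (or the initial time) and the end of the next, $|\Delta x|\ge|\Delta\pi_r|+\frac34r$. Splitting $[-N,N]$ at $0$, we obtain
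$$\operatorname{Var}\pi_r[x]\le2V_{r/4}(x).\tag{5.3}$$
Moreover, for $t\in[0,N]$,
$$A(t)\ge2r\ \Longrightarrow\ \text{the state of scale }r\text{ is moving at }t.\tag{5.4}$$
To see this, take $r=1$ and an up-time $t$. At time $\beta(t)$ we have $\Theta^+<x(t)$. The threshold $\Theta^+$ increases only when it equals $x$, and $x<x(t)$ on $[\beta(t),t)$. Hence $\Theta^+(t)=x(t)$.

Define
$$\langle T_1x,z\rangle=\sum_{r\in\mathbb D}r\int_{-N}^Nz\,d\pi_r[x].$$

**Lemma 5.2.** *The operator $T_1$ is monotone, $\|T_1x\|\le C\|x\|^2$, and*
$$\mathcal D(T_1)\ge c\int_0^Ng_1^2\,|dx|,\qquad g_1(t)^2=\sum_{r\in\mathbb D,\ 2r\le A(t)}e_r(t)^2.$$
*Let $t<t'$ be noninteger up-times in $[0,N]$ at which all $e_r$ exist. Suppose that $x<x(t')$ on $[t,t')$, that all drops in $[t,t']$ are smaller than $A(t)/8$, and that $x(t')-x(t)\le64A(t)$. Then*
$$|w(t)-w(t')|\le C\big(g_1(t)+g_1(t')\big).\tag{5.5}$$

*Proof.* The growth bound follows from (5.3) and Lemma 5.1.

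Consider two inputs $x,\tilde x$ at scale one. Put $v=(x-\pi)-(\tilde x-\tilde\pi)$ and $\epsilon=\zeta-\tilde\zeta$. When the first state moves in the direction $\sigma$, we have $x=\Theta^\sigma$ and $\sigma\tilde x\le\sigma\tilde\Theta^\sigma$. Hence
$$\sigma v\ge\tfrac14\epsilon^2+\tfrac12\epsilon(\sigma-\zeta),\qquad\text{and so}\qquad v\dot\pi\ge\tfrac14\epsilon^2|\dot\pi|+\tfrac12\epsilon\dot\zeta.$$
Add the symmetric inequality and integrate. The boundary terms $\frac12(\pi-\tilde\pi)^2$ and $\frac14\epsilon^2$ vanish initially, so
$$\int(x-\tilde x)\,d(\pi-\tilde\pi)\ge\frac14\int(\zeta-\tilde\zeta)^2|d\pi|.$$
This proves monotonicity. Scaling, Fatou's lemma and (5.4) give the estimate of $\mathcal D(T_1)$.

For (5.5), choose $r\in\mathbb D$ with $4r\le A(t)<8r$, and rescale so that $r=1$. At time $t$ we have $x=\Theta^+$. The drops in $[t,t']$ are smaller than one, so there is no downward motion there, and $x=\Theta^+$ again at $t'$. By (5.2),
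$$\Gamma(\zeta(t'))-\Gamma(\zeta(t))=x(t')-x(t),\qquad\Gamma'(\zeta)=\frac{1+\frac12(1-\zeta)^2}{1-\zeta}.$$
The same reasoning applies to all inputs near $x$. Differentiating in $s$ gives (5.5), provided that $\zeta(t)\le\zeta(t')\le1-c$.

It remains to prove the last bound. If $\zeta>0$ throughout $[t^-,\beta(t)]$, then $\dot\zeta\le\dot\pi$ there, and $\zeta$ decreases by at least $A(t)-2\ge2$. This is impossible. So either $\zeta(t')\le0$, or $\zeta$ has a last zero $u$ in $[t^-,t']$. On $[u,t']$ we have $\dot\zeta\le(1-\zeta)\dot\pi$, whence
$$-\log(1-\zeta(t'))\le\pi(t')-\pi(u)\le65A(t)+2\le522.\qquad\square$$

### 5.2. Comparing a time with an apex

Let $t$ be an up-time and $0<d\le A(t)$. The closure of the component of $\{x>x(t)-d\}$ containing $t$ is an excursion. Write its height as $d+F(t,d)$ and its apex as $M(t,d)$. For down-times, apply these definitions to $-x$. Put
$$W_x(t)=\int_0^{A(t)}\Big[1+\Big(3-\frac{F(t,d)}d\Big)_+\Big]\mathrm dd,\qquad\mu_x=W_x\dot x\,dt,\qquad\langle T_2x,z\rangle=\int_0^Nz\,d\mu_x.$$
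The measure $\mu_x$ is defined for every continuous, piecewise affine, $N$-periodic function, and is unchanged by adding constants. Without the term containing $F$, this is a Prandtl–Ishlinskii operator [16].

**Lemma 5.3.** *The operator $T_2$ is monotone, $\|T_2x\|\le C\|x\|^2$, and $\mathcal D(T_2)\ge\frac14\int_0^Ng_2^2\,|dx|$, where*
$$g_2(t)^2=|w(t)-w(\beta(t))|^2+\int_0^{A(t)}|w(t)-w(M(t,d))|^2\,\mathbf 1_{\{F(t,d)<3d\}}\,\frac{\mathrm dd}d.$$

*Proof. Growth and total mass.* Put $P_d(t)=\int_0^t\mathbf 1_{\{A\ge d\}}dx$. By a change of variables, $P_d(t)$ is the integral over $v$ of the number of upcrossings minus the number of downcrossings of $[v-d,v]$ completed in $[0,t]$. These crossings alternate. Hence $|P_d(t)-x(t)+x(0)|\le d$ and $P_d(N)=0$.

For $d'>0$, the upcrossings of $[v-d,v]$ with $F\ge d'$ correspond bijectively to the upcrossings of $[v-d,v+d']$. Between corresponding completion times, $x$ stays in the larger band. The same holds for downcrossings. The counts in $[0,t]$ can therefore differ only for bands containing $x(0)$ or $x(t)$, and then by a bounded amount. Thus
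$$\int_0^t\mathbf 1_{\{A\ge d,\ F(\cdot,d)\ge d'\}}dx=P_{d+d'}(t)+O(d+d'),$$
with no error when $t=N$.

The bracket defining $W_x$ equals $4-\int_0^3\mathbf 1_{\{F\ge\theta d\}}d\theta$. Let $Q_d(t)$ be its integral against $\mathbf 1_{\{A\ge d\}}dx$ over $[0,t]$. We obtain $Q_d=x-x(0)+O(d)$ and $Q_d(N)=0$. In particular, $\mu_x([0,N])=0$.

For $x\in E_N$, (5.3) and (5.4) give $\operatorname{Var}Q_d\le24V_{d/8}(x)$. Lemma 5.1, with $p_r=r^{-1}\int_r^{2r}Q_d\,\mathrm dd$, gives the growth bound.

*Monotonicity.* Suppose $u\ge x$, and $u=x$ near an up-time $t$. Passing from $x$ to $u$ decreases $A(t)$ and increases $F(t,d)$, so $W_u(t)\le W_x(t)$. At down-times the inequality is reversed. In both cases $\mu_u\le\mu_x$ where $u=x$.

We now argue as in [17]. Let $y=x+\eta w$ with $\eta>0$, and put
$$u_v=\max(x,y-\eta v)=x+\eta(w-v)_+,\qquad l_v=\min(x,y-\eta v)=x-\eta(v-w)_+.$$
All four measures $\mu_x,\mu_y,\mu_{u_v},\mu_{l_v}$ have mass zero over a period. The order property therefore gives, for almost every $v$,
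$$(\mu_y-\mu_x)\{w>v\}\ge(\mu_x-\mu_{u_v})\{w<v\}\ge0,\qquad(\mu_y-\mu_x)\{w>v\}\ge(\mu_{l_v}-\mu_x)\{w>v\}\ge0.$$
Integrating in $v$, we get
$$2\langle T_2y-T_2x,w\rangle\ge\int_0^N\Big[\int_{w(t)}^\infty|W_{u_v}-W_x|(t)\,dv+\int_{-\infty}^{w(t)}|W_{l_v}-W_x|(t)\,dv\Big]|dx|.\tag{5.6}$$
This proves monotonicity.

*The derivative.* Let $x$ be generic, and suppose that $x(t)$ is not a value taken at an integer. Perturb $x$ by $\eta\varphi$, where $\varphi$ has constant sign and vanishes near $t$. The relevant level crossings are transversal and the apexes are unique. So $A(t)$ changes in modulus by $\eta|\varphi(\beta(t))|+o(\eta)$. For almost every $d$, $F(t,d)$ changes in modulus by $\eta|\varphi(M(t,d))|+o(\eta)$. All these changes move $W$ in the same direction, so
$$\liminf_{\eta\downarrow0}\frac{|W_{x+\eta\varphi}-W_x|(t)}\eta\ge|\varphi(\beta(t))|+\int_0^{A(t)}|\varphi(M(t,d))|\,\mathbf 1_{\{F<3d\}}\frac{\mathrm dd}d.$$
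Insert this in (5.6) and use Fatou's lemma. For each apex $m$, the two integrals in $v$ add up to $\frac12|w(t)-w(m)|^2$. $\square$

### 5.3. Comparing two apexes

For $\ell\in\mathbb D$, an *$\ell$-link* is an interval in $[0,N]$ on which $x$ oscillates by at most $2^{12}\ell$, together with two excursions of height at least $\ell$ contained in it. Its *gap* is $|w(m)-w(m')|$, where $m,m'$ are the two apexes. Let $\Lambda_\ell$ be the supremum of $\ell\sum\mathrm{gap}^2$ over families of nonoverlapping $\ell$-links.

Arbitrarily many oscillations may separate the apexes of a link. The next lemma controls the gap with a constant independent of their number.

**Lemma 5.4.** *There is a monotone $T_3:E_N\to E_N^*$ with $\|T_3x\|\le C\|x\|^2$ and $\mathcal D(T_3)\ge c\sum_{\ell\in\mathbb D}\Lambda_\ell$.*

*Proof.* A *hierarchy* is a sequence $Z_0\supset Z_1\supset\cdots$ of subsets of $\{1,\dots,N-1\}$ such that, whenever $Z_k\ne\emptyset$, each component of $(0,N)\setminus Z_{k+1}$ contains one or two points of $Z_k$. In particular, $|Z_k|\le2^{-k}|Z_0|$.

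A point can be added to $Z_0$ without deleting anything from any $Z_k$. Whenever a component acquires three points, promote the middle one to the next level. This is insertion in a 2–3 tree [18].

For $r\in\mathbb D$, let $H(d)=d+\sqrt{r^2+d^2}$. This function is positive, increasing, convex and subadditive, and $2d_+\le H(d)\le2d_++r$. Call the closed intervals into which $Z_0$ divides $[0,N]$ *cells*. With $\lambda=4/3$, put
$$\begin{aligned}\Phi_{r,Z}(x)={}&\sum_{\text{cells }e}\ \sum_{u\in\partial e}\Big[H\big(\max_ex-x(u)\big)+H\big(x(u)-\min_ex\big)\Big]\\&+\sum_{k\ge0}\lambda^k\sum_{u<u'\text{ consecutive in }Z_k}H\big(x(u')-x(u)\big)-36r(|Z_0|+1).\end{aligned}$$
The function $\Phi_r=\max\{0,\max_Z\Phi_{r,Z}\}$ is convex.

A cell $e$ contributes between $4\operatorname{osc}_ex$ and $4\operatorname{osc}_ex+4r$. So the first line is at most $4V_r(x)+8r(|Z_0|+1)$. The inner sum at level $k$ is at most $2V_{\lambda^kr}(x)+3\lambda^kr|Z_k|$. Since $3\sum_k(\lambda^2/2)^k=27$,
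$$0\le\Phi_r(x)\le4V_r(x)+2\sum_k\lambda^kV_{\lambda^kr}(x).$$
By (5.1), the convex function $\Phi=\sum_{r\in\mathbb D}r^2\Phi_r$ satisfies $0\le\Phi\le C\|\cdot\|^3$. Let $T_3$ be any selection of $\partial\Phi$. It is monotone and has the required growth.

Now let $x$ be generic, let $r=\ell/16$, and suppose that an $\ell$-link exists. Then $\Phi_r(x)>0$. Fix a maximizing hierarchy $Z$. Split a cell at an integer, and let $o$ be the length of the intersection of the ranges of $x$ on the two parts. By subadditivity, the insertion decreases none of the sums over $Z_k$. Maximality gives $4o-4r-36r\le0$. Hence $o\le10r<\ell$.

Let $m$ be the apex of an excursion of height at least $\ell$, say a maximum, and suppose $m\notin Z_0$. The bound on $o$ has two consequences.

- The time $m$ maximizes $x$ on its cell. Otherwise, split at the minimum between $m$ and a higher point.
- An endpoint of that cell lies in the interior of the excursion, and hence in $Z_0$. Otherwise, split at $m$.

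Freeze $Z$ and the times at which the cell maxima and minima of $x$ are attained. As $H$ is increasing, this gives a smooth minorant of $\Phi_r$ that touches it at $x$. Up to a constant, the minorant is a weighted sum of terms $H(x(u)-x(u'))$, which we regard as edges.

Each apex of a link belongs to $Z_0$ or is joined to $Z_0$ by an edge inside its excursion. Two points of $Z_0$ are joined, within the interval between them, by a path with at most four edges from each level: move inwards from both ends to the next level, and repeat. Along the resulting path $H''\ge c/r$, because $x$ oscillates by at most $2^{16}r$ on the link. Since $\sum\lambda^{-k}<\infty$, the Cauchy–Schwarz inequality shows that this path contributes at least $c\,\mathrm{gap}^2/r$ to the second derivative of the minorant in the direction $w$.

Nonoverlapping links use different edges. Multiply by $r^2$, sum over $r$, and compare symmetric second differences. At almost every $s$ this gives $\frac{d^2}{ds^2}\Phi(x_s)\ge c\sum_\ell\Lambda_\ell$, as required. $\square$

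## 6. AN OPERATOR OF THE CRITICAL ORDER THREE

Keep the notation of Section 5, and put $g=g_1+g_2$. Set $g=\infty$ at integers, and at times where one of the quantities defining it does not exist. These times form a $|dx|$-null set. Lemma 5.3 gives
$$|w(t)-w(\beta(t))|\le g(t).\tag{6.1}$$
Averaging over $d\in[\ell,2\ell]$ in the definition of $g_2$ gives a second fact.

**(E)** Let $t$ be an up-time with $A(t)\ge2\ell$. Suppose that $u>t$, $x(u)\le x(t)-2\ell$ and $\max_{[t,u]}x\le x(t)+2\ell$. Then $t$ lies in an excursion of height between $\ell$ and $4\ell$, ending no later than $u$, whose apex $m$ satisfies $|w(t)-w(m)|\le2g(t)$.

Both (E) and (5.5) have symmetric versions for down-times.

For $b\in\mathbb D$, a *$b$-ladder* is an interval $I=[t_0,t_1]\subset[0,N]$ containing intervals $J_1<\dots<J_8$ with two properties. The increment of $x$ over each $J_i$ has modulus at least $b$, and values of $w$ on different $J_i$ differ by at least $b$. The ladder is *forward* if
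$$\operatorname{osc}_{[t_0,\min J_5]}x\ge\tfrac12\operatorname{osc}_Ix.$$
Every ladder is forward either as it stands or after reversing time.

**Lemma 6.1.** *If, for each $b\in\mathbb D$, there are $n_b$ nonoverlapping forward $b$-ladders, then*
$$\sum_bb^3n_b\le C\Big(\int_0^Ng^2|dx|+\sum_\ell\Lambda_\ell\Big)\le C\,\mathcal D(T_1+T_2+T_3).$$

*Proof.* The second inequality follows from Lemmas 5.2–5.4. For the first, let $\epsilon>0$ be a small absolute constant, and put $\theta_\ell=\epsilon b(b/\ell)^{1/4}$. Call a $b$-ladder $I$ *expensive* if, for some $\ell\in\mathbb D$ with $\ell\ge2^{-12}b$, one of the following holds:

(a) the set $\{t\in I:g(t)>\theta_\ell\}$ has $|dx|$-measure at least $\ell$;

(b) $I$ contains an $\ell$-link with gap greater than $\theta_\ell$.

Writing $\ell=2^kb$, we see that ladders of type (a) contribute at most
$$\sum_{k\ge-12}2^{-k}\sum_bb^2\,|dx|\{g>\epsilon b2^{-k/4}\}\le C\epsilon^{-2}\sum_{k\ge-12}2^{-k/2}\int g^2|dx|$$
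to $\sum b^3n_b$. Those of type (b) contribute at most
$$\epsilon^{-2}\sum_\ell\Lambda_\ell\sum_{b\le2^{12}\ell}(b/\ell)^{1/2}\le C\epsilon^{-2}\sum_\ell\Lambda_\ell.$$
It therefore suffices to show that every forward ladder is expensive.

Suppose that $I$ is not, and put $R=\operatorname{osc}_Ix\ge b$. The first-passage times through a range of heights of length $\ell$ have $|dx|$-measure $\ell$. If they lie in $I$ and $\ell\ge2^{-12}b$ is dyadic, one of them therefore has $g\le\theta_\ell$.

*Step 1: reaching the scale $R$.* Fix $i\in\{5,6,7,8\}$. We shall find $t\in I$ such that
$$A(t)\ge R/64,\qquad g(t)\le C\epsilon b,\qquad\operatorname{dist}(w(t),w(J_i))\le C\epsilon b,\qquad\operatorname{osc}_{[t_0,t]}x\ge R/4.\tag{6.2}$$
Start with a first-passage time in $J_i$, in the second half of the increment of $x$. We can choose it with $A\ge b/2$ and $g\le\theta_{b/2}$.

As long as the current time $t$ has $A=A(t)<R/64$, replace it by an earlier time as follows. Choose $\ell\in\mathbb D$ with $4\ell\le A<8\ell$. Let $\tau$ be the last time before $t$ with $|x(\tau)-x(t)|=3A$. We check below that $\tau$ exists in $I$. By symmetry, assume $x(\tau)=x(t)-3A$.

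The excursion $[t^-,t]$ lies in $[\tau,t]$. It contains a drop of size $A$ that starts at height at least $x(t)$ and ends at some time $u$. Put $v=\max_{[\tau,u]}x$. Among the first-passage times after $\tau$ through $[v-2\ell,v]$, choose $t'$ with $g(t')\le\theta_\ell$. Then
$$A(t')\ge3A-2\ell\ge2A.$$
Property (E) applies to $t'$ and $u$. The excursion it provides lies in $[\tau,u]$, since its height is at most $A$. Together with $[t^-,t]$, it makes $[\tau,t]$ an $\ell$-link. By (6.1), (E) and the failure of (b),
$$|w(t)-w(t')|\le g(t)+3\theta_\ell.$$

Each replacement at least doubles $A$. So the process stops, the scales $\ell$ used are distinct, and the changes of $w$ sum to at most $C\epsilon b$.

Each replacement passes over an interval on which $x$ oscillates by at most $6A$. The total oscillation passed over is therefore at most $12R/64<R/4$. Since the ladder is forward, $\operatorname{osc}_{[t_0,t]}x\ge R/4$ at every stage. This exceeds $6A$ whenever a replacement is needed, which shows inductively that $\tau\in I$. We have proved (6.2).

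*Step 2: comparison at the scale $R$.* Choose $\ell\in\mathbb D$ with $2^{-12}R<\ell\le2^{-11}R$. A time satisfying (6.2) has $4\ell\le A(t)/8$. Divide such times into three classes:

1. up-times $t$ with no drop of size $4\ell$ in $[t,t_1]$;
2. down-times $t$ with no rise of size $4\ell$ in $[t,t_1]$;
3. all the others.

Let $t<t'$ belong to the first class. Then $(t')^-<t$, since otherwise $[t,t']$ would contain a drop of size $A(t')$. So $x<x(t')$ on $[t,t')$, and (5.5) gives $|w(t)-w(t')|\le C\epsilon b$. The second class is symmetric.

Let $t$ belong to the third class, say as an up-time. Let $u$ be the first time at which a drop of size $4\ell$ is completed in $[t,t_1]$, and put $v=\max_{[t,u]}x$. If $x(t)\ge v-2\ell$, put $t'=t$. Otherwise choose a first-passage time $t'>t$ through $[v-2\ell,v]$ with $g(t')\le\theta_\ell$. In the latter case, (5.5) gives $|w(t)-w(t')|\le C\epsilon b$.

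In both cases, (E) gives an excursion containing $t'$, of height between $\ell$ and $4\ell$, whose apex $m$ satisfies $|w(t)-w(m)|\le C\epsilon b$. This excursion ends by time $u$. It cannot contain $t_0$, by the last inequality in (6.2), so it lies in $I$. Any two such excursions make $I$ an $\ell$-link. Hence values of $w$ on the third class also differ by at most $C\epsilon b$.

Two of the four times from Step 1 belong to the same class. The separation of the sets $w(J_i)$ then gives $b\le C\epsilon b$, which is false for small $\epsilon$. $\square$

**Theorem 6.1.** *There are a separable nonreflexive Banach space $X$ and an operator $T:X\rightrightarrows X^*$, with nonempty, convex, weak\*-compact values, satisfying (1.1). For all nonempty weakly compact convex sets $P,Q\subset\mathbb B$, the problems $\mathrm{EP}(f_T,P)$ and $\mathrm{EP}(f_T,Q)$ have unique solutions, and*
$$\|S(P)-S(Q)\|\le\big(C_0\,h(P,Q)\big)^{1/3}\tag{6.3}$$
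*with an absolute constant $C_0$. The same conclusions hold on a separable reflexive space that is not superreflexive.*

*Proof.* On $E_N$ let $(\varrho x)(t)=x(N-t)$, which is an isometry. Put
$$U=T_1+T_2+T_3,\qquad U_N=U+\varrho^*U\varrho.$$
For $b\in\mathbb D$, let $N_b$ be the largest number of nonoverlapping intervals on which $|\Delta w|\ge b$. Since $V_r(w)\le\sum_{b>r/2}2bN_b$,
$$\|w\|^3\le4\sum_bb^3N_b.$$

Fix such a family for each $b$. In each of its intervals, divide a range of length $b$ crossed by $w$ into fifteen equal bands. Crossings of the odd-numbered bands give intervals $J_1<\dots<J_8$. Each has $|\Delta w|=b/15$, and values of $w$ on different ones differ by at least $b/15$.

For each $i$, the set of $s\in[0,1]$ with $|\Delta_{J_i}x_s|<b/512$ has measure at most $1/16$. So each interval of the family is a $(b/512)$-ladder for a set of $s$ of measure at least $1/2$. Apply Lemma 6.1 in both time directions and integrate in $s$. The integral of the derivative of a nondecreasing function is at most its increment, so
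$$\langle U_N(x_0+w)-U_Nx_0,w\rangle\ge c\sum_bb^3N_b\ge c\|w\|^3.$$
Multiply $U_N$ by an absolute constant. At nongeneric points, redefine it as a cluster point of its values at generic points. Then $U_N$ satisfies (1.1) on all of $E_N$, uniformly in $N$.

Extension by zero embeds $E_N$ isometrically in $E_{N+1}$. Let $X$ be the completion of $E=\bigcup_NE_N$. Along a free ultrafilter, put $\langle T_0x,z\rangle=\lim_N\langle U_Nx,z\rangle$ for $x,z\in E$. Lemma 2.1 gives $T$ and (6.3).

To see that $X$ is not reflexive, let $y_n\in E_{n+1}$ equal one on $[1,n]$. Then $\|y_n\|^3=1/3$. The evaluations at positive integers are uniformly bounded functionals. They tend to zero pointwise on $E$, and hence on $X$. But each would equal one at a weak cluster point of $(y_n)$. So no such point exists.

Finally, $(\sum_NE_N)_{\ell_3}$ is reflexive. It is not superreflexive, because $X$ is finitely representable in it. The coordinatewise operator $(U_N)_N$ satisfies (1.1) there, and Lemma 2.1 applies again. $\square$

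## 7. PARAMETRIC VERSIONS OF (QEP)

Let $\lambda$ range over a subset of a normed space. Suppose that $K_\lambda:\mathbb B\rightrightarrows\mathbb B$ has nonempty weakly compact convex values, and that
$$h(K_\lambda(u),K_{\lambda'}(u'))\le L\big(\|u-u'\|+\|\lambda-\lambda'\|\big).\tag{7.1}$$
Following [1], call $u\in\mathbb B$ an *$\varepsilon$-approximate solution* of $\mathrm{QEP}(f,K_\lambda)$ if $\operatorname{dist}(u,S(f,K_\lambda(u)))\le\varepsilon$.

**Theorem 7.1.**

(i) *Let $X,T$ be as in Theorem 6.1, assume (7.1), and put $r=(C_0L)^{1/2}$. For every $\varepsilon>r$, the problem $\mathrm{QEP}(f_T,K_\lambda)$ has an $\varepsilon$-approximate solution. For every $\varepsilon\ge0$, any $\varepsilon$-approximate solutions $u,u'$ at parameters $\lambda,\lambda'$ satisfy*
$$\|u-u'\|\le r+3\varepsilon+\tfrac32\big(r^2\|\lambda-\lambda'\|\big)^{1/3}.$$

(ii) *Let $X$ be any non-superreflexive Banach space and $f$ any solvable bifunction. There is $c>0$ such that, for every sufficiently small $L>0$, some $L$-Lipschitz polytope-valued map $K:\mathbb B\rightrightarrows\mathbb B$ gives two exact solutions of $\mathrm{QEP}(f,K)$ at distance at least $c\sqrt L$.*

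*Proof.* (i) Put $S_\lambda(u)=S(K_\lambda(u))$. By (6.3) and Young's inequality,
$$\|S_\lambda(u)-S_{\lambda'}(u')\|\le\tfrac23r+\tfrac13\|u-u'\|+\big(r^2\|\lambda-\lambda'\|\big)^{1/3}.$$
The distances between consecutive iterates of $S_\lambda$ therefore have upper limit at most $r$, which gives existence. The estimate follows from $\|u-u'\|\le2\varepsilon+\|S_\lambda(u)-S_{\lambda'}(u')\|$.

(ii) By Theorem 4.1, there is $\gamma>0$ with $\omega_f(\delta)>\gamma\delta^{1/3}$ for small $\delta$. Put $\delta=(\gamma L)^{3/2}$. Choose polytopes $P,Q$ with $h(P,Q)\le\delta$, and solutions $x\in S(f,P)$, $y\in S(f,Q)$ with $d=\|x-y\|>\gamma^{3/2}\sqrt L$. Define
$$K(u)=(1-t(u))P+t(u)Q,\qquad t(u)=\min\{1,\|u-x\|/d\}.$$
This map has Lipschitz constant at most $\delta/d\le L$. Since $K(x)=P$ and $K(y)=Q$, both $x$ and $y$ solve $\mathrm{QEP}(f,K)$. $\square$

**Remark 7.1.** By (ii), no choice of solvable bifunction on a non-superreflexive space can improve the order $\sqrt L$ of the first term in (i). Two questions remain open here. Our operator is set-valued, and we do not know whether (1.1) can hold for a norm-continuous operator on a nonreflexive space. We also do not determine the best exponent available on a prescribed superreflexive space.

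## REFERENCES

[1] M. Ait Mansour, M.A. Bahraoui, A. El Bekkali, Approximate solutions of quasi-equilibrium problems: Lipschitz dependence of solutions on parameters, J. Appl. Numer. Optim. 3 (2021).

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[3] N.D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, Math. Oper. Res. 20 (1995), 695–707.

[4] M. Ait Mansour, H. Riahi, Sensitivity analysis for abstract equilibrium problems, J. Math. Anal. Appl. 306 (2005), 684–691.

[5] J.W. Daniel, The continuity of metric projections as functions of the data, J. Approx. Theory 12 (1974), 234–239.

[6] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326–350.

[7] J. Borwein, A.J. Guirao, P. Hájek, J. Vanderwerff, Uniformly convex functions on Banach spaces, Proc. Amer. Math. Soc. 137 (2009), 1081–1091.

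[8] C. Zălinescu, On uniformly convex functions, J. Math. Anal. Appl. 95 (1983), 344–374.

[9] L. Liu, W.M. Moursi, J. Vanderwerff, Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting, arXiv:2205.09040.

[10] G. Pisier, Q. Xu,Random series in the real interpolation spaces between the spaces $v_p$, Lecture Notes in Math. 1267, Springer, 1987, 185–209.

[11] R.C. James, Some self-dual properties of normed linear spaces, Ann. of Math. Studies 69 (1972), 159–175.

[12] G. Pisier, Martingales in Banach Spaces, Cambridge University Press, 2016.

[13] J.F. Nash, The bargaining problem, Econometrica 18 (1950), 155–162.

[14] A. Brunel, L. Sucheston, On J-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc. 204 (1975), 79–90.

[15] H.P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, Proc. Nat. Acad. Sci. U.S.A. 71 (1974), 2411–2413.

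[16] P. Krejčí, Hysteresis, Convexity and Dissipation in Hyperbolic Equations, Gakkōtosho, Tokyo, 1996.

[17] M.G. Crandall, L. Tartar, Some relations between nonexpansive and order preserving mappings, Proc. Amer. Math. Soc. 78 (1980), 385–390.

[18] A.V. Aho, J.E. Hopcroft, J.D. Ullman, The Design and Analysis of Computer Algorithms, Addison-Wesley, 1974.

[19] R.M. Łochowski, On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions, Colloq. Math. 132 (2013), 121–138.

[20] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969), 397–407.

[21] C.O. Frederick, P.J. Armstrong, A mathematical representation of the multiaxial Bauschinger effect, Mater. High Temp. 24 (2007), 1–26.
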